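# Sharp Bounds on the Gap between the Hermitian and Unstructured Stability Radii of Dissipative Hamiltonian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the dissipation matrix of an asymptotically stable dissipative Hamiltonian (DH) system $\dot x=(J-R)Qx$ of order $n\ge 2$ is perturbed to $R+B\Delta B^H$. The spectral-norm stability radius with respect to Hermitian $\Delta$ is at least the one with respect to arbitrary complex $\Delta$. We ask how much larger it can be. We prove that the ratio never exceeds $2(1+\sqrt2)^{2n-3}$, and that for complex systems this constant is best possible for every $n\ge2$ and every rank of $B$. For real coefficients, the worst ratio is within absolute constant factors of $(1+\sqrt2)^n$, even if $\Delta$ is required to be real symmetric. It is exactly $2(1+\sqrt2)^{n-2}$ if the coefficients are real, $n$ is odd and $B$ has one column. The growth rate $(1+\sqrt2)^n$ already occurs for second order mechanical systems. The proofs use the Grace–Walsh–Szegő theorem to pass to chains of disks in a slit half-plane. When $B$ has one column, we also give a sharp bound that does not involve $n$, in terms of the value and the derivative of the transfer function at its peak frequency.

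**Key words.** Dissipative Hamiltonian System, Stability Radius, Hermitian Perturbation, Real Stability Radius, Positive Real Function, Polar Form.

**AMS subject classifications.** 93D09, 30C15, 30C80, 65F15

## 1 Introduction

A *dissipative Hamiltonian (DH) system* of order $n$ is a differential equation
$$\dot x=(J-R)Qx, \tag{1.1}$$
where $J,R,Q\in\mathbb C^{n\times n}$ satisfy $J=-J^H$, $R=R^H\ge0$ and $Q=Q^H>0$. The eigenvalues of $(J-R)Q$ lie in the closed left half-plane. If they lie in the open one, a *stability radius* measures how large a perturbation must be to move one of them to the imaginary axis. The least certain coefficient is usually the dissipation matrix $R$, and its perturbations may be taken to be arbitrary or Hermitian.

**Example 1.1.** Without circulatory terms, the disk brake models of [8] have the form
$$M\ddot\xi+(D+D_G)\dot\xi+K\xi=0, \tag{1.2}$$
with real $N\times N$ matrices $M>0$, $K>0$, $D\ge0$ and $D_G=-D_G^T$. This is a DH system of order $2N$ with
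$$J=\begin{bmatrix}-D_G&-K\\K&0\end{bmatrix},\qquad R=\begin{bmatrix}D&0\\0&0\end{bmatrix},\qquad Q=\begin{bmatrix}M&0\\0&K\end{bmatrix}^{-1}. \tag{1.3}$$
Aliyev, Mehrmann and Mengi [2] compute both radii for such a model of order 9338, and their values agree to within one percent. For one of their random DH systems of order 4000, on the other hand, they report a Hermitian radius of $0.0040$ and an unstructured radius of $0.0007$.

The unstructured radius is the reciprocal of an $\mathcal H_\infty$-norm, whereas the Hermitian radius requires a more expensive min-max eigenvalue optimization. It is therefore natural to ask how much can be lost by computing only the former. We show that, for $n\ge2$, the supremum of the ratio of the two radii over all asymptotically stable DH systems of order $n$ and all restriction matrices is
$$\kappa_n:=2\alpha^{2n-3},\qquad\text{where}\quad\alpha:=1+\sqrt2 .$$
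Thus $\kappa_2\approx4.83$, $\kappa_3\approx28.1$ and $\kappa_5\approx956$.

Structured stability radii of DH systems were introduced and characterized by Mehl, Mehrmann and Sharma [10, 11]. Joint perturbations of several coefficients and differential-algebraic systems are treated in [3, 5, 6]. These works give formulas and estimates for the individual radii, and large differences between structured and unstructured radii are observed numerically, e.g., in [5]. To our knowledge, no bound on the ratio in terms of the order was known. For scalar perturbations our ratio is that of the real to the complex stability radius, which for general linear systems is unbounded already at order two [9, Chapter 5].

Our main tool is the classical coincidence theorem of Grace, Walsh and Szegő [12]. Its connection with the control polygons of complex Bézier curves was explored by Ait-Haddou and Nomura [1], and the disks in our proof join the control points of a rational curve of this kind. The bound that does not involve $n$ compares angular derivatives at two boundary points, an idea familiar from function theory; see, e.g., [7].

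Section 2 defines the radii, and Section 3 relates them to disks in a slit half-plane. Section 4 determines the sharp constant for complex systems. Real systems, including those of the form (1.2), are the subject of Section 5. Section 6 gives the bound for systems of large order.

## 2 The Stability Radii and Their Ratio

A matrix is *Hurwitz* if all of its eigenvalues have negative real part. Throughout, $(J-R)Q$ is Hurwitz, the restriction matrix $B\in\mathbb C^{n\times m}$ has full column rank, $\|\cdot\|$ is the spectral norm, and
$$A(\Delta):=(J-R-B\Delta B^H)Q .$$

**Definition 2.1.** The *unstructured stability radius* $r(R;B)$ is the infimum of $\|\Delta\|$ over all $\Delta\in\mathbb C^{m\times m}$ such that $A(\Delta)$ has an eigenvalue in $\mathrm i\mathbb R$. Restricting the infimum to Hermitian $\Delta$ defines $r^{\rm Herm}(R;B)$, and restricting it to real symmetric $\Delta$ defines $r^{\rm Sym}(R;B)$. We set
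$$\gamma(R;B):=r^{\rm Herm}(R;B)\,/\,r(R;B).$$

The first two radii are $r(R;B,B^H)$ and $r^{\rm Herm}(R;B)$ of [2]. As there, $R+B\Delta B^H$ is not required to be semidefinite.

The trace of $A(-tI)$ has positive real part for large $t$. Hence all three radii are finite and attained, and $0<r\le r^{\rm Herm}\le r^{\rm Sym}$. For $n=1$ they coincide.

Replacing $(J,R,Q,B)$ by $(Q^{1/2}JQ^{1/2},Q^{1/2}RQ^{1/2},I,Q^{1/2}B)$ changes $A(\Delta)$ by a similarity and keeps real coefficients real. **In all proofs we therefore take $Q=I$ for the given system.** Scaling $B$ multiplies all radii by the same factor, so we may also normalize one of them to $1$.

**Lemma 2.2.** *The matrix $A(\Delta)$ is Hurwitz in each of the following cases.*

*(i) $\Delta$ is Hermitian with $\|\Delta\|<r^{\rm Herm}(R;B)$, or real symmetric with $\|\Delta\|<r^{\rm Sym}(R;B)$.*

*(ii) $\Delta=EXE^H$, where $E$ is arbitrary and $X+X^H>0$. This includes every Hermitian $\Delta\ge0$.*

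*Proof.* In case (i), no eigenvalue of $A(t\Delta)$ meets $\mathrm i\mathbb R$ for $0\le t\le1$. In case (ii), suppose that $A(\Delta)x=\lambda x$ with $\|x\|=1$ and $\operatorname{Re}\lambda\ge0$, and let $y:=E^HB^Hx$. Then $\operatorname{Re}\lambda=-x^HRx-\operatorname{Re}(y^HXy)$, which forces $y=0$. Hence $A(0)x=\lambda x$, a contradiction. ∎

**Example 2.3.** Without the condition $R\ge0$ the ratio is unbounded. For $c>1$, take
$$J=\begin{bmatrix}0&-c\\c&0\end{bmatrix},\qquad R=\begin{bmatrix}1/c-c&0\\0&c\end{bmatrix},\qquad Q=I,\qquad B=\begin{bmatrix}1\\0\end{bmatrix}.$$
The characteristic polynomial of $A(\delta)$ is $s^2+(1/c+\delta)s+1+c\delta$, so $r^{\rm Herm}(R;B)=1/c$. The choice $\delta=-\mathrm i/(c(c+\mathrm i))$ produces the root $\mathrm i$. Thus $\gamma(R;B)\ge\sqrt{1+c^2}$.

## 3 Transfer Functions, Polar Forms and Disks

We write $\mathbb H$ for the open right half-plane, $\overline{\mathbb H}$ for its closure in $\mathbb C$, and $\mathbb D$ for the *closed* unit disk.

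### 3.1 Transfer Functions

Let $G(s):=B^HQ(sI-A(0))^{-1}B$ and $\chi_\Delta(s):=\det(sI-A(\Delta))$. Then
$$\chi_\Delta(s)=\chi_0(s)\det(I+\Delta G(s)), \tag{3.1}$$
and $1/r(R;B)=\max_{\omega\in\mathbb R}\|G(\mathrm i\omega)\|$; see [9, 10]. When $m=1$ we write $b$ and $g$ for $B$ and $G$. In this case $r^{\rm Sym}=r^{\rm Herm}$, and (3.1) gives
$$1/r^{\rm Herm}(R;b)=\max\{|g(\mathrm i\omega)| : \omega\in\mathbb R,\ g(\mathrm i\omega)\in\mathbb R\}. \tag{3.2}$$
We will construct examples by prescribing $1/g$.

**Lemma 3.1.** *Let $Z(s)=s+Y(s)$, where $Y$ is rational of degree at most $n-1$ and has no poles in $\overline{\mathbb H}\cup\{\infty\}$. Suppose that $\operatorname{Re}Z>0$ on $\overline{\mathbb H}$. Then $g=1/Z$ for some asymptotically stable DH system of order $n$ with $Q=I$ and $\|b\|=1$. The system can be chosen real if $Z$ has real coefficients. Its radii are*
$$r(R;b)=\min_{\omega\in\mathbb R}|Z(\mathrm i\omega)|,\qquad r^{\rm Herm}(R;b)=\min\big(Z(\mathrm i\mathbb R)\cap\mathbb R\big).$$

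*Proof.* The function $1/Z$ is strictly proper of degree at most $n$. On $\overline{\mathbb H}$ it is analytic and has positive real part. Let $c^H(sI-A)^{-1}b$ be a minimal realization, so that $A$ is Hurwitz. The positive real lemma [14, 4] provides $X=X^H>0$, real for a real realization, such that $A^HX+XA\le0$ and $Xb=c$. Take $Q=X$ and $J-R=AX^{-1}$, append decoupled equations $\dot x_j=-x_j$ to reach order $n$, and transform to $Q=I$. Then $\|b\|^2=\lim_{s\to\infty}sg(s)=1$, and the radii follow from the formulas above. ∎

### 3.2 Polar Forms

For a polynomial $f$ of degree at most $n$, let $\mathcal Pf(z_1,\dots,z_n)$ be the unique symmetric polynomial of degree at most one in each variable such that
$$\mathcal Pf(\zeta,\dots,\zeta)=(1-\zeta)^nf\Big(\frac{1+\zeta}{1-\zeta}\Big).$$
The map $\mathcal P$ is linear and preserves real coefficients. The value $\mathcal Pf(1,\dots,1)$ is $2^n$ times the coefficient of $s^n$ in $f$.

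**Theorem 3.2** (Grace–Walsh–Szegő; see [12, Section 3.4]). *Let $F(z_1,\dots,z_n)$ be a symmetric polynomial of degree at most one in each variable. For every $z\in\mathbb D^n$ there is a $\zeta\in\mathbb D$ with $F(z)=F(\zeta,\dots,\zeta)$.*

Since $\zeta\mapsto(1+\zeta)/(1-\zeta)$ maps $\mathbb D$ onto $\overline{\mathbb H}\cup\{\infty\}$ and $\chi_\Delta$ is monic of degree $n$, we obtain
$$A(\Delta)\text{ is Hurwitz}\quad\Longrightarrow\quad\mathcal P\chi_\Delta\text{ has no zero in }\mathbb D^n. \tag{3.3}$$
The entries of $\chi_0G$ are polynomials of degree less than $n$. Applying $\mathcal P$ entrywise, we define
$$\Gamma(z):=\frac{\mathcal P(\chi_0G)(z)}{\mathcal P\chi_0(z)},\qquad z\in\mathbb D^n,$$
so that
$$\Gamma(1,\dots,1)=0,\qquad\Gamma(\zeta,\dots,\zeta)=G\Big(\frac{1+\zeta}{1-\zeta}\Big). \tag{3.4}$$

A *slice* is a subset of $\mathbb D^n$ obtained by fixing all coordinates but one. On a slice, any linear combination of the entries of $\Gamma$ is either constant or a Möbius map without a pole in $\mathbb D$. Hence **it maps the slice onto a disk**. Here and below, disks are closed and may have radius zero. The disks that matter to us lie in the slit half-plane
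$$\Sigma:=\overline{\mathbb H}\setminus(1,\infty).$$

**Lemma 3.3.** *Let $v\in\mathbb C^m$ and $z\in\mathbb D^n$. Then $\operatorname{Re}(v^H\Gamma(z)v)\ge0$. If $A(-tvv^H)$ is Hurwitz for $0\le t<1$, then $v^H\Gamma(z)v\in\Sigma$.*

*Proof.* Let $w:=v^H\Gamma(z)v$. By (3.1), $\chi_{\delta vv^H}=\chi_0+\delta\,v^H(\chi_0G)v$. By (3.3), therefore, $1+\delta w\ne0$ whenever $A(\delta vv^H)$ is Hurwitz. If $\operatorname{Re}w<0$, then $\delta=-1/w$ has positive real part, which contradicts Lemma 2.2(ii). If $w>1$, then $\delta=-1/w\in(-1,0)$, which contradicts the additional hypothesis. ∎

### 3.3 Disks in the Slit Half-Plane

For a disk $\mathcal K$, let $|\mathcal K|:=\max_{w\in\mathcal K}|w|$. Let $\mathcal K_*$ be the disk with diameter $[0,1]$.

**Lemma 3.4.** *Every disk $\mathcal K\subset\Sigma$ has the following properties.*

*(i) If $\mathcal K$ contains $0$ or has a real center, then $\mathcal K\subset\mathcal K_*$.*

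*(ii) If $\mathcal K$ meets $\mathbb R$, then $|\mathcal K|\le\alpha$.*

*(iii) If $\mathcal K$ meets $\mathcal K_*$, then $|\mathcal K|\le2\alpha$.*

*(iv) $|\mathcal K|\le\alpha^2\max\{1,|w|\}$ for every $w\in\mathcal K$.*

*Proof.* Let $c=x+\mathrm iy$ be the center and $\rho$ the radius. Then $\rho\le x$ and $|\mathcal K|=|c|+\rho$.

(i) If $0\in\mathcal K$, then $|c|\le\rho\le x$, so $y=0$. If $y=0$, the real diameter of $\mathcal K$ lies in $\Sigma\cap\mathbb R=[0,1]$.

(ii) Here $x\in\mathcal K$, so $|y|\le\rho\le x\le1$ and $|\mathcal K|\le\sqrt2+1$.

By (ii), in the remaining parts we may assume that $\mathcal K$ misses $\mathbb R$. Then $\rho\le\min\{x,|y|\}$.

(iii) The disks meet, so $(x-\frac12)^2+y^2\le(\rho+\frac12)^2$, that is, $x^2+y^2\le x+\rho+\rho^2$. Since $y^2\ge\rho^2$, we get $x^2\le x+\rho\le2x$. Hence $\rho\le x\le2$ and $|c|^2\le8$, so $|\mathcal K|\le2\sqrt2+2$.

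(iv) Since $\rho\le|c|/\sqrt2$, we have
$$\frac{|\mathcal K|}{|w|}\le\frac{|c|+\rho}{|c|-\rho}\le\frac{\sqrt2+1}{\sqrt2-1}=\alpha^2.\qquad∎$$

## 4 The Sharp Constant for Complex Systems

This section is devoted to the proof of the main result.

**Theorem 4.1.** *Let $n\ge2$ and $1\le m\le n$. For every asymptotically stable DH system (1.1) and every $B\in\mathbb C^{n\times m}$ of full column rank,*
$$r(R;B)\;\le\;r^{\rm Herm}(R;B)\;\le\;2(1+\sqrt2)^{2n-3}\,r(R;B).$$
*For each such pair $(n,m)$, the constant cannot be replaced by a smaller one.*

### 4.1 Restriction Matrices with One Column

**Lemma 4.2.** *If $n\ge2$ and $m=1$, then $\gamma(R;b)\le\kappa_n$.*

*Proof.* Normalize $r^{\rm Herm}(R;b)=1$. By Lemmas 2.2(i) and 3.3, $\Gamma$ takes its values in $\Sigma$. Fix $\omega\in\mathbb R$, write $\mathrm i\omega=(1+\zeta)/(1-\zeta)$, and consider the disks
$$\mathcal K_j:=\{\Gamma(\underbrace{\zeta,\dots,\zeta}_{j-1},\xi,\underbrace{1,\dots,1}_{n-j}):\xi\in\mathbb D\}\subset\Sigma,\qquad j=1,\dots,n.$$
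Consecutive disks intersect. By (3.4), $0\in\mathcal K_1$ and $g(\mathrm i\omega)\in\mathcal K_n$. Parts (i) and (iii) of Lemma 3.4 give $\mathcal K_1\subset\mathcal K_*$ and $|\mathcal K_2|\le2\alpha$. Applying part (iv) $n-2$ times, we obtain $|g(\mathrm i\omega)|\le2\alpha\cdot\alpha^{2(n-2)}=\kappa_n$. ∎

### 4.2 General Restriction Matrices

Simply restricting to perturbations $\delta vv^H$ would cost a constant factor. We avoid this loss by first moving part of an optimal perturbation into the dissipation matrix, with a rank-one semidefinite mapping of the kind used in [10].

**Lemma 4.3.** *If $n\ge2$, then $\gamma(R;B)\le\kappa_n$ for every $m$.*

*Proof.* Normalize $r^{\rm Herm}(R;B)=1$, and suppose that $r:=r(R;B)<1/\kappa_n$. In particular, $r<1/4$. Choose $\Delta$ with $\|\Delta\|=r$, $\omega\in\mathbb R$ and $x\neq0$ such that $A(\Delta)x=\mathrm i\omega x$. The vector $v:=B^Hx$ is nonzero because $A(0)$ is Hurwitz, so we may assume $\|v\|=1$. Write
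$$\Delta v=\delta v+u,\qquad v^Hu=0,\qquad\mu:=\|u\|,$$
so that $|\delta|^2+\mu^2\le r^2$.

If $u=0$, let $H:=0$. Otherwise let $H:=\frac12yy^H$ with $y:=2\mu v+u/\mu$. In both cases
$$H\ge0,\qquad Hv=2\mu^2v+u,\qquad\|H\|\le\tfrac12+2\mu^2<1 .$$
For $t\ge0$, the matrix $H+tvv^H$ is positive semidefinite. For $-1<t<0$ it satisfies $tI\le H+tvv^H\le H$, so its norm is less than $1$. By Lemma 2.2, $A(H+tvv^H)$ is Hurwitz for all real $t>-1$.

Thus the DH system with dissipation matrix $\widetilde R:=R+BHB^H$ is asymptotically stable, and $r^{\rm Herm}(\widetilde R;Bv)\ge1$. Lemma 4.2 yields
$$r(\widetilde R;Bv)\ge1/\kappa_n>r. \tag{4.1}$$

Now let $\widetilde\delta:=\delta-2\mu^2$. Then $(H+\widetilde\delta vv^H)v=\Delta v$, so $A(H+\widetilde\delta vv^H)x=\mathrm i\omega x$, and $r(\widetilde R;Bv)\le|\widetilde\delta|$. Since $t-t^2$ is increasing on $[0,\frac12]$, we have $|\delta|+\mu^2\le|\delta|-|\delta|^2+r^2\le r<\frac14$. Therefore
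$$|\widetilde\delta|^2\le|\delta|^2+4\mu^2(|\delta|+\mu^2)\le|\delta|^2+\mu^2\le r^2,$$
which contradicts (4.1). ∎

### 4.3 Nearly Extremal Systems

We now construct functions $Z=1/g$ whose values follow an extremal chain of disks, each disk being traced on its own frequency scale. The next lemma, with $k=n-1$, completes the proof of Theorem 4.1.

**Lemma 4.4.** *Let $k\ge1$ and $1\le m\le n$. If $n\ge k+1$, the supremum of $\gamma(R;B)$ over all asymptotically stable DH systems of order $n$ and all $B$ with $m$ columns is at least $\kappa_{k+1}$. If $n\ge2k+1$, the same holds for the supremum over real $J,R,Q,B$.*

*Proof.* **The case $m=1$.** For $j=1,\dots,k$, let $\rho_j:=\frac12\alpha^{2-2j}$, and define
$$\phi_1(s):=\frac{1+\mathrm i}2+\frac12\,\frac{s-e^{\mathrm i\pi/8}}{s+e^{-\mathrm i\pi/8}},\qquad
\phi_j(s):=\rho_j(1+\mathrm i)+\rho_je^{\mathrm i\pi/4}\,\frac{s-1}{s+1}\quad(j\ge2).$$
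The function $\phi_j$ maps $\overline{\mathbb H}$ into the disk with center $\rho_j(1+\mathrm i)$ and radius $\rho_j$, which lies in the closed first quadrant. With $p_0:=1+\mathrm i/2$ and $p_j:=\rho_j\alpha^{-1}e^{\mathrm i\pi/4}$ for $j\ge1$, we have
$$\phi_j(\infty)=p_{j-1},\qquad\phi_j(0)=p_j,\qquad|p_k|=1/\kappa_{k+1}.$$
For small $\varepsilon>0$, put $\eta:=\varepsilon^{1/4}$, $\omega_0:=\frac12+\eta$, and
$$\psi(t):=\sum_{j=1}^k\big(\phi_j(t/\varepsilon^j)-p_{j-1}\big),\qquad Z(s):=s+1+\eta+\psi(s-\mathrm i\omega_0).$$

There is a constant $C$ such that $|\phi_j(s)-p_{j-1}|\le C/|s|$ and $|\phi_j(s)-p_j|\le C|s|$ on $\overline{\mathbb H}$. This gives the following estimates, uniformly for $t\in\overline{\mathbb H}$.

- If $|t|\ge\varepsilon^{1/2}$, then $\psi(t)=O(\varepsilon^{1/2})$.
- Suppose that $\varepsilon^{\ell+1/2}\le|t|\le\varepsilon^{\ell-1/2}$ with $1\le\ell\le k$, where the lower bound is omitted if $\ell=k$. The terms of $\psi(t)$ with $j<\ell$ equal $p_j-p_{j-1}+O(\varepsilon^{1/2})$, and those with $j>\ell$ are $O(\varepsilon^{1/2})$. Hence $p_0+\psi(t)=\phi_\ell(t/\varepsilon^\ell)+O(\varepsilon^{1/2})$.

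Since $Z(\mathrm i\omega_0+t)=t+p_0+\psi(t)+\eta(1+\mathrm i)$, it follows that, uniformly for $s\in\overline{\mathbb H}$,
$$Z(s)=w+\eta(1+\mathrm i)+O(\eta^2), \tag{4.2}$$
where $w=w(s)$ either satisfies $\operatorname{Re}w\ge1$ or lies in the closed first quadrant. For small $\varepsilon$, therefore, $\operatorname{Re}Z>0$ on $\overline{\mathbb H}$, and every real value of $Z$ there exceeds $1$. Moreover, $Z(\mathrm i\omega_0)\to p_k$ as $\varepsilon\to0$. Since $\psi$ has degree at most $k$, Lemma 3.1 provides systems of any order $n\ge k+1$ with
$$r^{\rm Herm}(R;b)\ge1,\qquad r(R;b)\le1/\kappa_{k+1}+o(1).$$

To obtain real systems, replace $Z(s)$ by $Z(s)+\overline{\psi(\bar s-\mathrm i\omega_0)}$. This function has real coefficients and degree at most $2k+1$. For $s\in\overline{\mathbb H}$ with $\operatorname{Im}s\ge0$, we have $|\bar s-\mathrm i\omega_0|\ge\frac12$, so the added term is $O(\eta^2)$ and (4.2) remains valid. The values for $\operatorname{Im}s\le0$ are the complex conjugates of these. Hence the same conclusions hold for any order $n\ge2k+1$.

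**The case $m>1$.** Given a system and a vector $b$, choose $B'$ so that $B_t:=[\,b\;\;tB'\,]$ has full column rank $m$ for $t>0$, with $B'$ real if $b$ is real. Then $r(R;B_t)\le r(R;b)$ and $r^{\rm Herm}(R;B_t)\le r^{\rm Herm}(R;b)$.

Let $\Delta_t$ attain $r^{\rm Herm}(R;B_t)$. These matrices are bounded. If $\Delta_t\to\Delta$ along a sequence $t\to0$, then $B_t\Delta_tB_t^H\to\Delta_{11}bb^H$, and $J-R-\Delta_{11}bb^H$ has an eigenvalue in $\mathrm i\mathbb R$. Since $\Delta_{11}$ is real, $\|\Delta\|\ge|\Delta_{11}|\ge r^{\rm Herm}(R;b)$. Hence $\liminf_{t\to0}\gamma(R;B_t)\ge\gamma(R;b)$. ∎

## 5 Real Systems

### 5.1 General Real Systems

In this subsection $J,R,Q,B$ are real. Call $z\in\mathbb D^n$ *self-conjugate* if $\bar z$ is a permutation of $z$. At such a point, $\mathcal Pf(z)$ is real for every real polynomial $f$, so $\Gamma(z)$ is a real matrix. A chain of disks can be started there, which halves its length.

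When $m\ge2$, we also need to control the skew-symmetric part of $\Gamma$. For real orthonormal vectors $e_1,e_2\in\mathbb R^m$, define
$$h(z):=\tfrac12\big(e_1^T\Gamma(z)e_2-e_2^T\Gamma(z)e_1\big). \tag{5.1}$$

**Lemma 5.1.** *If $r^{\rm Sym}(R;B)=1$ and $z\in\mathbb D^n$ is self-conjugate, then $-1\le h(z)\le1$.*

*Proof.* Let $E:=[\,e_1\;\;e_2\,]$ and $X\in\mathbb R^{2\times2}$. By (3.1),
$$\chi_{EXE^T}=\chi_0+\operatorname{tr}\big(XE^T(\chi_0G)E\big)+d\,\det X,\qquad d:=\chi_0\det(E^TGE).$$
Taking $X=I$ shows that $d$ is a real polynomial of degree at most $n$. With the real number $c:=\mathcal Pd(z)/\mathcal P\chi_0(z)$, we obtain the real-valued function
$$f(X):=\frac{\mathcal P\chi_{EXE^T}(z)}{\mathcal P\chi_0(z)}=1+\operatorname{tr}\big(XE^T\Gamma(z)E\big)+c\det X .$$
By Lemma 2.2 and (3.3), $f$ has no zero in the set
$$\{X:X=X^T,\ \|X\|<1\}\cup\{X:X+X^T>0\}.$$
This set is star-shaped about $0$, and $f(0)=1$. Hence $f\ge0$ on its closure. Averaging the values of $f$ at $X=\pm\operatorname{diag}(1,-1)$ gives $c\le1$. The values at $X=\pm\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ give $1\pm2h(z)+c\ge0$. Thus $|h(z)|\le1$. ∎

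**Theorem 5.2.** *Consider asymptotically stable real DH systems (1.1) of order $n\ge2$, with $B\in\mathbb R^{n\times m}$ of full column rank.*

*(i) If $m=1$, then $\gamma(R;B)\le\alpha^{n-1}$ for even $n$, and $\gamma(R;B)\le2\alpha^{n-2}$ for odd $n$. The bound for odd $n$ is best possible.*

*(ii) For every $m$,*
$$r^{\rm Herm}(R;B)\le r^{\rm Sym}(R;B)\le2\sqrt2\,\alpha^n\,r(R;B).$$

*(iii) For every $m\le n$, the supremum of $\gamma(R;B)$ is at least $2\alpha^{n-3}$.*

*Proof.* Part (iii) is trivial for $n=2$. For $n\ge3$, part (iii) and the sharpness in (i) follow from Lemma 4.4 with $k=\lfloor(n-1)/2\rfloor$.

For the upper bounds, normalize $r^{\rm Sym}(R;B)=1$. From now on let $k:=\lfloor n/2\rfloor$. Let $\beta:=1$ for even $n$ and $\beta:=2$ for odd $n$. Fix $\mathrm i\omega=(1+\zeta)/(1-\zeta)$, and put
$$z^{(j)}:=(\underbrace{\bar\zeta,\dots,\bar\zeta}_{k-j},\zeta,\dots,\zeta)\in\mathbb D^n,\qquad j=0,\dots,k,$$
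so that $\Gamma(z^{(k)})=G(\mathrm i\omega)$. For $1\le j\le k$, let $S_j$ be the slice through $z^{(j)}$ in which coordinate $k-j+1$ is free. It also contains $z^{(j-1)}$.

For even $n$, the point $z^{(0)}$ is self-conjugate. For odd $n$, let $S_0$ be the slice through $z^{(0)}$ in which the last coordinate $\xi$ is free. On $S_0$, a real linear combination of the entries of $\Gamma$ is a quotient of affine functions of $\xi$ with real coefficients. Its image is therefore a disk with a real diameter, whose endpoints are the values at the two self-conjugate points $\xi=\pm1$.

**(i)** Let $e\in\mathbb R^m$ be a unit vector. By Lemmas 2.2(i) and 3.3, the disks $\mathcal K_j:=\{e^T\Gamma(z)e:z\in S_j\}$ lie in $\Sigma$. For even $n$, the disk $\mathcal K_1$ meets $\mathbb R$. For odd $n$, it meets $\mathcal K_0$, which is contained in $\mathcal K_*$ by Lemma 3.4(i). In both cases Lemma 3.4 gives $|\mathcal K_1|\le\beta\alpha$, and then
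$$|e^T\Gamma(z)e|\le\beta\alpha^{2j-1}\qquad\text{for }z\in S_j,\quad1\le j\le k. \tag{5.2}$$
For $m=1$, the case $z=z^{(k)}$ proves (i), and hence also (ii).

**(ii)** Let $m\ge2$, and let $h$ be as in (5.1). For $v=a_1e_1+\mathrm ia_2e_2$ with real $a_1,a_2$, we have
$$v^H\Gamma v=a_1^2\,e_1^T\Gamma e_1+a_2^2\,e_2^T\Gamma e_2+2\mathrm ia_1a_2\,h. \tag{5.3}$$
The real part of (5.3) is nonnegative by Lemma 3.3. Taking $a_1=\pm a_2=1/\sqrt2$ and using (5.2), we find that $|\operatorname{Im}h|\le\beta\alpha^{2j-1}$ on $S_j$. Since $h(S_j)$ is a disk, its diameter is at most
$$2\beta\alpha^{2j-1}=\beta(\alpha^{2j}-\alpha^{2j-2}).$$
Lemma 5.1 gives $|h(z^{(0)})|\le1$, directly for even $n$, and through the endpoints of the real diameter of $h(S_0)$ for odd $n$. Summing the diameters yields
$$|h(z^{(k)})|\le1+\beta(\alpha^{2k}-1)\le\beta\alpha^{2k}.$$

Any unit vector $v\in\mathbb C^m$ can be multiplied by a unimodular scalar so that $v^Tv$ is real. Its real and imaginary parts are then orthogonal, so it has the form $a_1e_1+\mathrm ia_2e_2$ with $a_1^2+a_2^2=1$. By (5.2) and (5.3),
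$$|v^HG(\mathrm i\omega)v|\le\beta\alpha^{2k-1}+\beta\alpha^{2k}=\sqrt2\,\beta\alpha^{2k}\le\sqrt2\,\alpha^n .$$
The norm of a matrix is at most twice its numerical radius, so $\|G(\mathrm i\omega)\|\le2\sqrt2\,\alpha^n$. ∎

The stability radius with respect to all real $\Delta$ lies between $r(R;B)$ and $r^{\rm Sym}(R;B)$. Part (ii) thus also bounds the classical ratio of the real to the complex stability radius for these perturbations.

### 5.2 Second Order Mechanical Systems

The close agreement seen for the brake model in Example 1.1 does not follow from the form (1.2).

**Theorem 5.3.** *Let $N\ge2$. Over all asymptotically stable systems (1.2), (1.3) and all perturbations $D+\delta bb^T$ with $0\ne b\in\mathbb R^N$, that is, $B=[\,b^T\;\;0\,]^T$, we have*
$$2\alpha^{2N-3}\;\le\;\sup\gamma(R;B)\;\le\;\alpha^{2N-1}.$$

*Proof.* The upper bound is Theorem 5.2(i). For the lower bound, take any asymptotically stable complex DH system $(J_0,R_0,I)$ of order $N$, with a vector $b$ and transfer function $g$. After a unitary change of coordinates, $R_0$ is diagonal and $b$ is real. Write $J_0=J_1+\mathrm iJ_2$, with $J_1$ real skew-symmetric and $J_2$ real symmetric. For large $L>0$, the matrices
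$$M:=\tfrac12I,\qquad D:=R_0,\qquad D_G:=-J_1,\qquad K:=\tfrac12L^2I+LJ_2$$
define a system (1.2). Its transfer function is $g_L(s)=b^TT(s)^{-1}b$, where $T(s):=sM+D+D_G+K/s$, and $g_L(0)=0$.

As $\omega$ runs through $(0,\infty)$, the number $\nu:=(\omega^2-L^2)/(2\omega)$ runs through $\mathbb R$, and
$$T(\mathrm i\omega)=(\mathrm i\nu I-J_0+R_0)+\mathrm i\Big(1-\frac L\omega\Big)J_2,\qquad\Big|1-\frac L\omega\Big|=\frac{2|\nu|}{\omega+L}\le\frac{2|\nu|}L .$$
The quantity $(1+|\nu|)\,\|(\mathrm i\nu I-J_0+R_0)^{-1}\|$ is bounded on $\mathbb R$. For large $L$, therefore, $T(\mathrm i\omega)$ is invertible and
$$g_L(\mathrm i\omega)=g(\mathrm i\nu)+O(1/L)$$
uniformly in $\omega>0$. Since the system is real and $K>0$, it has no eigenvalue in $\mathrm i\mathbb R$, so it is asymptotically stable.

The values of $g_L$ at negative frequencies are the conjugates of those at positive ones. Thus the maximum of $|g_L|$ on $\mathrm i\mathbb R$ tends to that of $|g|$. Also, any limit of real values of $g_L$ on $\mathrm i\mathbb R$, as $L\to\infty$, is a real point of the compact set $g(\mathrm i\mathbb R)\cup\{0\}$. By (3.2), $\liminf_{L\to\infty}\gamma(R;B)\ge\gamma(R_0;b)$. By Theorem 4.1, the right-hand side can be made arbitrarily close to $\kappa_N$. ∎

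## 6 A Bound for Large-Scale Systems

By the preceding results, an estimate that is useful for large $n$ needs more information than the order. For $m=1$, it suffices to know $g$ and $g'$ at the peak frequency. These are the data that the subspace method for $r(R;b)$ in [2] interpolates, provided that it finds a global maximizer.

**Theorem 6.1.** *Consider an asymptotically stable DH system (1.1) and a vector $b\neq0$. Let $\omega_*$ be a global maximizer of $|g(\mathrm i\omega)|$, and let*
$$\theta:=\arg g(\mathrm i\omega_*),\qquad\tau:=b^HQb\;\frac{|g'(\mathrm i\omega_*)|}{|g(\mathrm i\omega_*)|^2}.$$
*Then*
$$\gamma(R;b)\le2\tau\qquad\text{and}\qquad\gamma(R;b)\le1+2\tau|\sin2\theta| .$$
*The factor $2$ in the first bound cannot be replaced by a smaller constant independent of $n$.*

*Proof.* Scaling $b$ by a positive number does not change $\theta$, $\tau$ or $\gamma:=\gamma(R;b)$, so we may assume $r(R;b)=1$. Let $Z:=1/g$. On $\mathbb H$ we have $\operatorname{Re}g\ge0$ by Lemma 3.3, and $|g|\le1$ by the maximum principle. By (3.1) and Lemma 2.2(i), $Z$ omits the interval $(0,\gamma)$ there. By the open mapping theorem, $Z$ maps $\mathbb H$ into
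$$U:=\{w\in\mathbb H:|w|>1\}\setminus(1,\gamma].$$

Let $a:=\gamma-1/\gamma$. The function $w-1/w$ maps $U$ conformally onto $\mathbb H\setminus(0,a]$, so
$$\Phi(w):=\sqrt{(w-1/w)^2-a^2}$$
maps $U$ conformally onto $\mathbb H$. Hence $W:=\Phi\circ Z$ maps $\mathbb H$ into itself, and $W(s)/s\to\|b\|^{-2}$ as $s\to+\infty$. By the Julia–Carathéodory theorem [13, Chapter 4], this limit is a lower bound for $\operatorname{Re}W(s)/\operatorname{Re}s$ on $\mathbb H$.

We have $Z(\mathrm i\omega_*)=e^{-\mathrm i\theta}$ with $|\theta|\le\pi/2$. If $\theta=0$, then $\gamma=1$ by (3.2), and $\Phi(w)=w-1/w$. If $\theta\ne0$, the radicand at $e^{-\mathrm i\theta}$ is $-4\sin^2\theta-a^2<0$. In either case $\Phi$ continues analytically to $e^{-\mathrm i\theta}$, and $\operatorname{Re}W(\mathrm i\omega_*)=0$. Letting $s=\mathrm i\omega_*+t$ with $t\downarrow0$, we obtain $|W'(\mathrm i\omega_*)|\ge\|b\|^{-2}$, that is,
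$$\tau\,|\Phi'(e^{-\mathrm i\theta})|\ge1 .$$
For $\theta=0$ this says $2\tau\ge1=\gamma$, and both bounds hold. For $\theta\ne0$ we have
$$|\Phi'(e^{-\mathrm i\theta})|^2=\frac{16\sin^2\theta\cos^2\theta}{4\sin^2\theta+a^2}, \tag{6.1}$$
and hence
$$(\gamma-1/\gamma)^2\le4\sin^2\theta\,(4\tau^2\cos^2\theta-1). \tag{6.2}$$
In particular, $2\tau\ge1$. As a quadratic function of $\sin^2\theta$, the right-hand side of (6.2) is at most $(2\tau-1/(2\tau))^2$, so $\gamma\le2\tau$. Inequality (6.2) also gives $\gamma-1\le\gamma-1/\gamma\le2\tau|\sin2\theta|$.

**Sharpness.** Fix $\gamma_0>1$, and define $U$ and $\Phi$ with $\gamma_0$ in place of $\gamma$. Choose $\theta_0\in(0,\pi/4)$ with $\sin^2\theta_0=(1-\gamma_0^{-2})/2$. By (6.1), $|\Phi'(e^{\mathrm i\theta_0})|=2/\gamma_0$. Let $s_0:=\Phi(e^{\mathrm i\theta_0})\in\mathrm i\mathbb R$, and for $\varepsilon>0$ define
$$Z_0(s):=\Phi^{-1}\Big(s+\varepsilon\,\frac{s-s_0}{s-s_0+1}\Big).$$
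The argument of $\Phi^{-1}$ lies in $\mathbb H$ for all $s\in\overline{\mathbb H}\setminus\{s_0\}$. The function $\Phi^{-1}$ continues analytically to $s_0$, and meromorphically to $\infty$ with $\Phi^{-1}(s)=s+O(1/s)$. Hence $Y_0(s):=Z_0(s)-s$ is analytic on $\overline{\mathbb H}\cup\{\infty\}$, and $Y_0(\infty)=\varepsilon$. It follows that, on $\overline{\mathbb H}$, both $\operatorname{Re}Z_0$ and the distance from $Z_0$ to $[0,\gamma_0]$ have positive lower bounds. Moreover, $|Z_0|$ attains its minimum $1$ only at $s_0$.

Let $Y_\ell$ be the Taylor polynomials of $Y_0$ in the variable $(s-1)/(s+1)$. They converge to $Y_0$ uniformly on $\overline{\mathbb H}$, together with their derivatives. For large $\ell$, Lemma 3.1 applied to $s+Y_\ell(s)$ gives DH systems with $r^{\rm Herm}(R;b)\ge\gamma_0$. For these systems $r(R;b)\to1$ and $\mathrm i\omega_*\to s_0$, so
$$\tau\to|Z_0'(s_0)|=(1+\varepsilon)\gamma_0/2 .$$
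Since $\varepsilon$ is arbitrary, the factor $2$ is optimal. ∎

**Remark.** For general $m$, choose a unit vector $v$ that maximizes $\max_\omega|v^HG(\mathrm i\omega)v|$, and let $\tau$ be the quantity of Theorem 6.1 for $b=Bv$. Comparing the norm with the numerical radius gives $r(R;Bv)\le2\,r(R;B)$. Hence
$$r^{\rm Herm}(R;B)\le r^{\rm Herm}(R;Bv)\le4\tau\,r(R;B).$$

## 7 Concluding Remarks

The semidefiniteness of $R$ ties the Hermitian stability radius of a DH system to the unstructured one by a factor that depends only on the order. For complex systems of order $n\ge2$, the best factor is $2(1+\sqrt2)^{2n-3}$, and for real systems it grows like $(1+\sqrt2)^n$. The unstructured radius can thus be exponentially pessimistic, even for mechanical systems. Theorem 6.1 gives a way to exclude this for a given model, once the peak frequency is known.

We have not determined the exact constant for real systems when $n$ is even or $m\ge2$, nor for the mechanical systems of Theorem 5.3. In these cases our upper and lower bounds differ by absolute factors. The radii of [10] that also require $R+B\Delta B^H\ge0$ can be larger than $r^{\rm Herm}(R;B)$, and our upper bounds do not apply to them.
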